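# Exact Fast Rates for Sparse Neural Additive Models: Joint Training, Depth and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse neural additive model (SNAM) of Xu, Bu, Chaudhari and Barnett fits one sub-network per feature and applies the Group LASSO to their parameters. Its known estimation error is of order $n^{-1/2}$, for frozen hidden layers and a full-rank feature map. We determine the exact worst-case error when all $L\ge2$ layers of the ReLU sub-networks are trained. For a fixed Group LASSO budget and $n\le p\le e^n$ features, it is of order
$$n^{-4/5}+\Big(\frac{\log p}{n}\Big)^{1-\frac1{2L}}.$$
The upper bound holds for every width and every design, and no estimator improves on it over the same class.

This rate follows from one formula that gives, up to universal constants, the minimax risk under every symmetric constraint on the sub-network norms that admits a detectable feature. We also obtain fast rates for penalized SNAM and for local minimizers, support recovery without incoherence at large depth, and out-of-sample rates.

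## 1 Introduction

Deep networks are easier to trust when the effect of each input can be displayed. The neural additive model (Agarwal et al., 2021) achieves this by summing one sub-network per feature. Xu et al. (2022) added feature selection by treating each sub-network as a group in the Group LASSO, and named the result SNAM.

Their main estimate, Theorem 4.3, is a slow rate. If only the output layers are trained, the feature map has full column rank, and the fit is at least as close to the data as the truth is, then the squared error is $O(n^{-1/2})$. They leave fast rates and joint training open. What is the true rate of SNAM? How does it depend on depth? Does a fast rate need weakly correlated features, as it does for the LASSO?

We answer these questions as follows.

1. We bound the error of every SNAM by its excess training loss plus an explicit function $\Psi$ of its sub-networks (Theorem 4.1). No condition is placed on width, rank, correlation or training algorithm.
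2. We evaluate $\Psi$ under the Group LASSO constraint at each depth (Theorem 4.3). For the three-layer sub-networks used by Xu et al., the rate is $n^{-4/5}$ whenever $\log p\le n^{1/25}$.
3. We prove a matching lower bound for general symmetric constraints, including the Group LASSO, Group SLOPE and elastic net (Theorem 4.4).
4. We extend the analysis to penalized training, local minimizers, support recovery and new data.

Throughout, we consider
$$\mathbf y=f(\mathbf X)+\boldsymbol\epsilon,\qquad \mathbb E\,e^{\langle \mathbf u,\boldsymbol\epsilon\rangle}\le e^{\sigma^2\|\mathbf u\|_2^2/2}\quad\text{for all }\mathbf u\in\mathbb R^n .$$
Except in Section 5, the design $\mathbf X\in[0,1]^{n\times p}$ is fixed and arbitrary. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and set
$$\tau=\sigma/\sqrt n,\qquad \ell_j=\log(ep/j).$$
The entries of a vector $v$ in decreasing order are $v_{(1)},\dots,v_{(p)}$. All constants $c,C,C_1,\dots$ are positive and universal.

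## 2 Additive Rates in a Nutshell

Convex methods for sparse additive models have fast rates under independence, restricted eigenvalue (RE) or compatibility conditions (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Tan and Zhang, 2019). Without such conditions, their guarantee is the slow rate. Bayesian aggregates avoid design conditions for exactly sparse sums of kernel or Sobolev functions (Suzuki, 2012; Guedj and Alquier, 2013). Ferrere et al. (2026) study additive regression under unknown dependent designs.

For neural estimators, Bhattacharya et al. (2024) and Park et al. (2026) obtain minimax rates up to logarithms. They control complexity through the size of the network, and do not treat the SNAM objective.

The closest result is that of Yuan and Zhou (2016), on $\ell_q$ balls of kernel norms. They obtain a rate of the same shape as ours, assuming $\|\sum_jg_j\|^2\asymp\sum_j\|g_j\|^2$ on the class and $p\gtrsim n^{q/2}$. We need neither assumption. We also work in a larger, non-Hilbertian class, allow general symmetric constraints, and find the exact dependence on the radius.

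| Result | Estimator | Design condition | Squared error |
|---|---|---|---|
| Xu et al. | SNAM, frozen hidden layers | full rank | $n^{-1/2}$ |
| Tan and Zhang | convex penalty | none | $(\log p/n)^{1/2}$ |
| Tan and Zhang | convex penalty, exact sparsity | compatibility | $n^{-4/5}+\log p/n$ |
| Yuan and Zhou | least squares on an $\ell_q$ ball | two-sided RE | $n^{-4/5}+(\log p/n)^{1-q/2}$ |
| This paper | SNAM, all layers trained | none | $n^{-4/5}+(\log p/n)^{1-1/(2L)}$ |

*Table 1: Upper bounds for second-order smoothness, with norms and sparsity held fixed.*

Several of our tools come from earlier work.

- Savarese et al. (2019) related ReLU weights to second-order total variation. Nakhleh and Nowak (2026) showed that depth enlarges the univariate class only by a constant factor. Lemma 3.1 is a version of these results.
- Zhang and Wang (2023) used depth to turn weight decay into a concave penalty. The statistical benefits of concave penalties appear in van de Geer (2001) and Zhang and Zhang (2012).
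- Splitting a class into a global net and local Gaussian widths follows Mourtada (2023), who also treats sums of sets. The weights $\sqrt{\ell_j}$ are those of SLOPE (Bellec et al., 2018).
- Certifying a local minimizer through an idle neuron is due to Haeffele and Vidal (2017).

## 3 SNAM: Model and Function Class

### 3.1 Model and Training Regimes

A SNAM is a function $h(x)=\beta+\sum_jh_j(x_j)$ with a free intercept and sub-networks
$$h_j(t)=W_{j,L}\big(W_{j,L-1}\cdots(W_{j,1}t+\mathbf b_{j,1})_+\cdots+\mathbf b_{j,L-1}\big)_+ .$$
Let $\Theta_j$ collect all weights and biases of $h_j$, and define its *gain* as
$$r_j=\big(\|\Theta_j\|_2/\sqrt L\big)^L .$$
By *width* we mean the number of neurons in the first hidden layer. The other layers may have any positive size.

We study the Group LASSO constraint in two regimes, each described by an exponent $q$ and a radius $R$.

- **Joint training.** The constraint is $\sum_j\|\Theta_j\|_2\le\mu$. Set $q=1/L$ and $R=(\mu/\sqrt L)^L$, so that it reads $\sum_jr_j^q\le R^q$.
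- **Random features (RF).** The hidden layers are frozen and $\sum_j\|W_{j,L}\|_2\le\mu$. Set $q=1$ and $R=\mu\max_j\prod_{l<L}\|W_{j,l}\|_F$. This is the regime analyzed by Xu et al.

### 3.2 Group Norms and Total Variation

For $g:[0,1]\to\mathbb R$ and a partition $0=t_0<\dots<t_K=1$, let $z_1,\dots,z_K$ be the chord slopes, and put $z_0=z_{K+1}=0$. Define
$$V(g)=\frac12\sup_{\text{partitions}}\ \sum_{k=0}^K|z_{k+1}-z_k| .$$
For smooth $g$ this equals $\frac12(|g'(0)|+|g'(1)|+\int|g''|)$. The functional $V$ is a seminorm, and $g$ is $V(g)$-Lipschitz.

Refining a partition cannot decrease the sum, because an old slope lies between the two slopes that replace it. Hence, for piecewise linear $g$, any partition containing the knots attains the supremum. In particular, linear interpolation never increases $V$.

**Lemma 3.1.**

(i) *Every sub-network satisfies $V(h_j)\le\prod_l\|W_{j,l}\|_F\le r_j$.*

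(ii) *Up to an additive constant, a continuous piecewise linear $g$ with $K$ pieces is a sub-network of width $K+1$ and gain at most $4V(g)$, at every depth $L\ge2$.*

In both regimes, therefore, $\sum_jV(h_j)^q\le R^q$. Training the hidden layers makes this constraint non-convex, which is the source of the faster rate in high dimensions.

## 4 Non-Asymptotic Analysis of SNAM

All proofs are in Appendix A. The results are expressed through the complexity
$$\Psi(v)=\sum_{j=1}^p\min\Big\{\tau v_{(j)}\sqrt{\ell_j},\ \ \tau^2\ell_j+\tau^{8/5}v_{(j)}^{2/5}\Big\},\qquad v\in[0,\infty)^p ,$$
which is nondecreasing in each coordinate. A weak feature pays the slow rate for its own size. A strong feature pays $\tau^2\ell_j$ for being located and $\tau^{8/5}v_{(j)}^{2/5}$ for being fitted.

### 4.1 Fast Rate with Group LASSO Constraint

**Theorem 4.1 (Uniform bound).** *For every design and every $f$, with probability at least $1-\delta$, all SNAMs $h$ of all widths and depths satisfy*
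$$\|h-f\|_n^2\le2\big(\|\mathbf y-h\|_n^2-\|\boldsymbol\epsilon\|_n^2\big)+C\min\big\{\Psi\big(V(h_1),\dots,V(h_p)\big),\sigma^2\big\}+C\tau^2\log\frac e\delta .$$

Being uniform, the bound covers every iterate of every optimizer. The only assumption on the fit that we keep from Xu et al. is their Assumption 4.1.

**Assumption 4.2 (Overfitting).** $\|\mathbf y-h\|_n\le\|\boldsymbol\epsilon\|_n$.

Constrained least squares satisfies this whenever some feasible network agrees with $f$ on the sample. By Lemma 3.1, this happens under joint training if $f=\beta+\sum_jf_j$, the width is at least $n+2$, and $\mu\ge\sqrt L\sum_j(4V(f_j))^{1/L}$.

**Theorem 4.3 (Fast rate).** *In either regime, suppose $R\ge\tau\sqrt{\ell_1}$. Put $k_*=\min\{p,(R/\tau)^q\}$ and*
$$\Phi=\tau^2k_*\Big(\log\frac{ep}{k_*}\Big)^{1-q/2}+k_*^{(1-\frac2{5q})_+}R^{2/5}\tau^{8/5}.$$
*Then*
$$c\,\Phi\le\max\Big\{\Psi(v):\sum_jv_j^q\le R^q\Big\}\le C\,\Phi .\tag{1}$$
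*Consequently, for every design, with probability at least $1-\delta$, every SNAM that obeys the Group LASSO constraint and Assumption 4.2 satisfies*
$$\|h-f\|_n^2\le C\min\{\Phi,\sigma^2\}+C\tau^2\log(e/\delta).$$

For smaller $R$, the error bound holds with $R$ replaced by $\tau\sqrt{\ell_1}$.

| Regime | $p\le n^{q/2}$ | $p\ge n$ |
|---|---|---|
| RF | $p^{3/5}n^{-4/5}$ | $(\log p/n)^{1/2}$ |
| Joint, $L=2$ | $p^{1/5}n^{-4/5}$ | $(\log p/n)^{3/4}$ |
| Joint, $L\ge3$ | $n^{-4/5}$ | $n^{-4/5}+(\log p/n)^{1-1/(2L)}$ |

*Table 2: The order of $\Phi$ for fixed $\sigma$, $R$ and $L$.*

For fixed $p$, the first row improves the rate of the very estimator analyzed by Xu et al. from $n^{-1/2}$ to $n^{-4/5}$. The width enters only through $R$. Their rank assumption, which forces $p\le n$, is removed, as is their bound on the true effects. The dependence on the confidence level improves from $\delta^{-1/2}$ to $\log(e/\delta)$.

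If the features lie in intervals of length $D$, rescaling shows that the upper bound holds with $DR$ in place of $R$.

### 4.2 Minimax Optimality

Call a compact set $\mathcal V\subset[0,\infty)^p$ *symmetric* if it is closed under permuting coordinates and under decreasing them. Let $\mathcal H(\mathcal V)$ be the SNAMs of a given architecture with $(r_1,\dots,r_p)\in\mathcal V$. The Group LASSO, Group SLOPE and elastic net constraints all have this form.

**Theorem 4.4 (Exact minimax risk).** *Let the noise be $N(0,\sigma^2I_n)$. Let $\mathcal V$ be symmetric, with largest entry $R\ge\tau\sqrt{\ell_1}$, and let the width be at least $2(R/\tau)^{2/5}$. Then, for all $n$, $p$ and $L\ge2$,*
$$\sup_{\mathbf X}\ \inf_{\hat f}\ \sup_{f\in\mathcal H(\mathcal V)}\mathbb E\|\hat f-f\|_n^2\ \asymp\ \min\Big\{\max_{v\in\mathcal V}\Psi(v),\ \sigma^2\Big\}$$
*with universal constants, where the infimum is over all estimators. Least squares over $\mathcal H(\mathcal V)$ satisfies the upper bound on every design. The lower bound also holds for the $L_2(P)$ loss, with rows drawn independently from a suitable $P$.*

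In particular, $\min\{\Phi,\sigma^2\}$ is the exact rate of jointly trained SNAM with the Group LASSO.

The risk is not a sum of univariate risks. A component with $v_j<\tau$ costs at most $v_j^2$ on its own, yet it enters $\Psi$ linearly. Duplicated features can pool many weak components into one detectable signal, and the lower bound uses duplicates at many scales at once.

### 4.3 Group Penalties and Local Minimizers

We next remove Assumption 4.2. For a cap $\bar r\in(0,\infty]$, consider joint training with
$$\min_{\Theta,\beta}\ \tfrac12\|\mathbf y-h\|_n^2+\operatorname{pen}(\Theta)\quad\text{subject to }\max_jr_j\le\bar r,\qquad\operatorname{pen}(\Theta)=\sum_j\lambda_j\|\Theta\|_{2,(j)},\tag{2}$$
where $\|\Theta\|_{2,(j)}$ is the $j$-th largest group norm. Equal weights give the Group LASSO, and decreasing weights give Group SLOPE.

**Theorem 4.5 (Oracle inequality).** *Let $q=1/L$. Suppose that, for all $j$ and a sufficiently large $C_1$,*
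$$\sqrt L\,\lambda_j\ge C_1\Big[(\tau^2\ell_j)^{1-q/2}+\mathbb 1\{L\ge3\}\,\tau^{8/5}\min\{\bar r,\sigma n^2\}^{2/5-q}\Big].\tag{3}$$
*Fix a feasible network $h$ with parameters $\Theta$. With probability at least $1-\delta$, every feasible $\hat h$ whose objective (2) is at most that of $h$ satisfies*
$$\|\hat h-f\|_n^2+2\operatorname{pen}(\hat\Theta)\le3\|h-f\|_n^2+4\operatorname{pen}(\Theta)+C\tau^2\log(e/\delta).$$

For example, let $f$ be additive with $s$ components, each with $V(f_j)\le v$, and let the width be $n+2$. The uncapped Group LASSO with $L=2$ and $\lambda=C_1(\tau^2\ell_1)^{3/4}$ has error of order $s\sqrt v\,(\tau^2\ell_1)^{3/4}$. For $L\ge3$, take $\bar r=4v$ and equality in (3). The error is then of order
$$s\,v^{2/5}\tau^{8/5}+s\,v^{q}(\tau^2\ell_s)^{1-q/2}.$$
Once $L\ge\log(v/\tau)$, the second term is at most $e\,s\tau^2\log(ep/s)$. By Theorem 4.4, the resulting rate is minimax whenever $v\ge\tau\sqrt{\ell_1}$ and the rate is below $\sigma^2$. The tuning does not use $s$.

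At depth two we can also treat local minimizers, however large their objective. Call a neuron *idle* if its three parameters are zero.

**Theorem 4.6 (Local minimizers).** *Let $L=2$, $\bar r=\infty$ and $\lambda_j=\lambda\ge C_1(\tau^2\ell_1)^{3/4}$. Fix $g=\beta+\sum_{j\in S}g_j$. With probability at least $1-\delta$, the following holds for every local minimizer of (2) in which each sub-network $j\in S$ is nonzero and has an idle neuron:*
$$\|\hat h-f\|_n^2\le\|g-f\|_n^2+8\lambda\sum_{j\in S}\frac{V(g_j)}{\|\hat\Theta_j\|_2}+C\tau^2\log\frac e\delta .$$
*Moreover, every nonzero sub-network has $\|\hat\Theta_j\|_2\ge\lambda^{1/3}$.*

Take $g=f$ and the smallest permitted $\lambda$. Such a local minimizer always attains the slow rate. It attains $(\log(ep)/n)^{3/4}$ when the sub-networks of the true features have norms bounded away from zero.

### 4.4 Exact Support Recovery

At large depth, every nonzero group pays nearly the same penalty. This lets us replace mutual incoherence by identifiability. Let $f=\beta+\sum_{j\in S}f_j$ with $s=|S|\ge1$, and let $\operatorname{supp}(h)=\{j:\Theta_j\ne0\}$.

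**Assumption 4.7 (Identifiability margin).** Every SNAM with gains at most $\bar r$ and $|\operatorname{supp}(h)|\le s$ satisfies $\|h-f\|_n^2\ge\Delta\,|S\setminus\operatorname{supp}(h)|$.

**Theorem 4.8.** *Suppose Assumption 4.7 holds, $4\max_jV(f_j)\le\bar r<\infty$, and the width is at least $n+2$. Let $\lambda_j=\lambda$ and $\Lambda=\lambda\sqrt L\,\bar r^{1/L}$. Suppose that, for a sufficiently large $C_2$,*
$$C_2\Big(s\tau^{8/5}\bar r^{2/5}+s\tau^2\ell_1+\tau^2\log\frac e\delta\Big)\le\Lambda\le\frac\Delta4,\qquad L\ge1+20s\log\big(2ns(1+\bar r/\sigma)\big).$$
*Then, with probability at least $1-\delta$, every global minimizer of (2) has support $S$.*

## 5 Out-of-Sample Analysis of SNAM

Theorems 5.1 and 5.2 of Xu et al. state consistency and effect identifiability without rates. We give rates for both. Let the rows of $\mathbf X$ be independent draws from any distribution $P$ on $[0,1]^p$, and let the noise condition hold given $\mathbf X$.

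**Theorem 5.1.** *In the setting of Theorem 4.3, let $f$ be additive with $\sum_jV(f_j)\le R$. With probability at least $1-\delta$, every SNAM that obeys the constraint and Assumption 4.2 satisfies*
$$\|h-f\|_{L_2(P)}^2\le C\Phi+C\,\frac{R^2\log(ep)\log^4(en)+(R^2+\sigma^2)\log(e/\delta)}n .$$
*If the features are pairwise independent, the same bound holds for $\sum_j\min_{a\in\mathbb R}\|h_j-f_j-a\|_{L_2(P)}^2$.*

For fixed $R,\sigma,\delta$ and $p$ at most polynomial in $n$, the added term is $o(\Phi)$. By Theorem 4.4, the out-of-sample prediction rate under joint training is then exact as well.

## 6 Discussion

Joint training changes the statistical behavior of SNAM. The Group LASSO on the weights acts as an $\ell_{1/L}$ constraint on the effects, and this yields optimal fast rates without any condition on correlations.

Our results are statistical: we do not show that gradient descent reaches the networks they cover. We assume sub-Gaussian noise, so the finite-variance Corollary 4.4 of Xu et al. is not improved here. Support recovery without incoherence at a fixed depth is also left open.

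## A Proofs of Main Results

Let $\mathcal B=\{g:g(0)=0,\ V(g)\le1\}$. For $T\subset\mathbb R^n$, let $w(T)=\mathbb E\sup_{\mathbf z\in T}\langle\boldsymbol\xi,\mathbf z\rangle$, where $\boldsymbol\xi$ is standard Gaussian. Gaussian width is additive under Minkowski sums and does not increase under orthogonal projection. We use three published facts.

**(F1)** For every $\eta>0$, the class $\mathcal B$ contains an $\eta$-net in the supremum norm of cardinality at most $\exp(C_0\eta^{-1/2})$. This is the entropy bound for bounded Lipschitz functions whose derivative has bounded variation (Birman and Solomjak, 1967; see also Mammen and van de Geer, 1997).

**(F2)** Let $0\in T$, and let $T$ lie in the Euclidean ball of radius $\rho$ about $0$. Then $w(T)\le C\int_0^\rho\sqrt{\log N(T,\eta)}\,d\eta$, where $N$ is the covering number. Also, with probability at least $1-e^{-t}$,
$$\sup_{\mathbf z\in T}\langle\boldsymbol\epsilon,\mathbf z\rangle\le C\sigma\big(w(T)+\rho\sqrt{1+t}\big).$$
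These are Dudley's inequality and Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.1.3, 8.5.5 and 8.6.1).

**(F3)** Let $\mathcal G$ be a class of functions bounded by $M$, with Rademacher complexity at most $\mathfrak R$ on every sample of size $n$. With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy
$$\|g\|_{L_2(P)}^2\le C\big(\|g\|_n^2+\mathfrak R^2\log^4(en)+M^2\log(e/\delta)/n\big)$$
(Srebro et al., 2010, Theorem 1; Bartlett et al., 2021, Theorem 2.2).

We also use two consequences of $k!\ge(k/e)^k$ and $\binom pk\le p^k/k!$:
$$\sum_{j\le k}\ell_j\le2k\ell_k,\qquad\binom pk\le\exp\Big(\sum_{j\le k}\ell_j-k\Big).\tag{4}$$

Given $v$, put $u_j=v_{(j)}/\tau$ and
$$\psi_j=\min\{u_j\sqrt{\ell_j},\ \ell_j+u_j^{2/5}\},\qquad\alpha_j=\min\{u_j\sqrt{\ell_j},\ \ell_j\},\qquad\gamma_j=u_j^{2/5}\,\mathbb 1\{u_j\ge1\}.$$
Then $\Psi(v)=\tau^2\sum_j\psi_j$. For $0<q\le1$,
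$$\max\{\alpha_j,\gamma_j\}\le\psi_j\le\alpha_j+\gamma_j,\qquad\alpha_j\le u_j^q\,\ell_j^{1-q/2}.\tag{5}$$

### A.1 Proof of Lemma 3.1

(i) We first show that $V(g_+)\le V(g)$ for piecewise linear $g$. Take a partition containing the knots of $g$ and of $g_+$. Passing to $g_+$ replaces the slopes by zeros on each maximal run of pieces where $g\le0$. The slope $z$ just before such a run is nonpositive, and the slope $z'$ just after it is nonnegative, including at the boundary. The variation across the run becomes $|z|+|z'|=|z'-z|$, which is at most its original value.

Let $\boldsymbol\nu_l$ list the values of $V$ over the neurons of layer $l$, with $\boldsymbol\nu_0=1$ for the input. Then $\boldsymbol\nu_l\le|W_{j,l}|\boldsymbol\nu_{l-1}$ entrywise, so $\|\boldsymbol\nu_l\|_2\le\|W_{j,l}\|_F\|\boldsymbol\nu_{l-1}\|_2$. This gives the first inequality, and AM–GM gives the second.

(ii) We may assume $v=V(g)>0$. On $[0,1]$,
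$$0\le g(t)-g(0)+v=v\cdot(1)_++\sum_{k=0}^{K-1}(z_{k+1}-z_k)(t-t_k)_+=\sum_{i=0}^Ka_i(w_it+b_i)_+ ,\tag{6}$$
where $w_i^2+b_i^2=1$ and $A:=\sum_i|a_i|\le v+2\sqrt2\,v\le4v$.

Let $\theta=A^{1/L}$. Give the $i$-th neuron of the first layer the parameters $\theta\sqrt{|a_i|/A}\,(w_i,b_i)$. Give the second layer one nonzero row, with entries $\theta\operatorname{sign}(a_i)\sqrt{|a_i|/A}$. Give each later layer a single nonzero weight $\theta$, continuing this path. Since (6) is nonnegative, later ReLUs leave it unchanged. The network computes (6) and each layer has norm $\theta$, so its gain is $A$. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *Let $T\subset\mathbb R^n$ be bounded and convex with $0\in T$. Let $\mathbf a\in\mathbb R^n$ and $\rho^2=\sigma w(T)+\sigma^2(1+t)$. With probability at least $1-e^{-t}$,*
$$\langle\boldsymbol\epsilon,\mathbf z\rangle\le\tfrac18\|\mathbf z\|_2^2+C\rho^2\quad\text{for all }\mathbf z\in\operatorname{span}(\mathbf 1,\mathbf a)+T .$$

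*Proof.* Call this set $\mathcal K$, and let $\Pi$ be the projection onto the span. If $\mathbf z\in\mathcal K$ and $\|\mathbf z\|_2\le\rho$, then $\|\Pi\mathbf z\|_2\le\rho$ and $(I-\Pi)\mathbf z\in(I-\Pi)T$. These points therefore have Gaussian width at most $\sqrt2\rho+w(T)$. By (F2), they all satisfy $\langle\boldsymbol\epsilon,\mathbf z\rangle\le C\rho^2$ with the stated probability.

Since $\mathcal K$ is convex and contains $0$, rescaling gives $\langle\boldsymbol\epsilon,\mathbf z\rangle\le C\rho\|\mathbf z\|_2$ for its remaining points. Young's inequality finishes the proof. ∎

The next lemma handles all weak features together.

**Lemma A.2.** *Let $Z_j=n^{-1/2}\sup_{g\in\mathcal B}\langle\boldsymbol\xi,g(\mathbf X_j)\rangle$. Then $\mathbb E\max_jZ_{(j)}/\sqrt{\ell_j}\le C$. Consequently, with $v_j=V(g_j)$, the convex set*
$$T_\nu=\Big\{\sum_jg_j(\mathbf X_j):\ g_j(0)=0,\ \sum_jv_{(j)}\sqrt{\ell_j}\le\tau\nu\Big\}$$
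*satisfies $w(T_\nu)\le C\sigma\nu$.*

*Proof.* By (F1) and (F2), $\mathbb EZ_j\le C$. Each $Z_j$ is nonnegative and $1$-Lipschitz in $\boldsymbol\xi$. Gaussian concentration therefore gives $\mathbb E\exp(Z_j^2/C^2)\le2$ for a suitable $C$.

The average $M=p^{-1}\sum_j\exp(Z_j^2/C^2)$ satisfies $M\ge1$ and $\mathbb EM\le2$. From $j\exp(Z_{(j)}^2/C^2)\le pM$ we obtain $Z_{(j)}^2\le C^2\ell_jM$, which proves the first claim. No independence among the $Z_j$ is used.

The width bound follows from the rearrangement inequality $\sum_jv_jZ_j\le\sum_jv_{(j)}Z_{(j)}$. The set is convex because the sorted weighted sum is a monotone norm. ∎

**Proposition A.3.** *Fix $\mathbf a\in\mathbb R^n$. With probability at least $1-\delta$, we have $\|\boldsymbol\epsilon\|_n^2\le C\sigma^2+C\tau^2\log(e/\delta)$, and every $g=\beta+\sum_jg_j$ with $v_j=V(g_j)<\infty$ satisfies*
$$\langle\boldsymbol\epsilon,g-\mathbf a\rangle_n\le\tfrac18\|g-\mathbf a\|_n^2+C\min\{\Psi(v),\sigma^2\}+C\tau^2\log(e/\delta).$$

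*Proof.* Applying (F2) to the unit ball bounds $\|\boldsymbol\epsilon\|_n^2$ with probability at least $1-\delta/2$. Young's inequality then gives the claim with $\sigma^2$ in place of the minimum. It remains to prove it with $\Psi(v)$.

*Step 1: nets for the strong features.* For an integer $m\ge1$, let $\mathcal N_m$ be a $\tau\sqrt m$-net of $\tau m^{5/2}\mathcal B$. By (F1), we can take $|\mathcal N_m|\le e^{C_0m}$. The approximation errors lie in the convex set
$$\mathcal D_m=\{g\in2\tau m^{5/2}\mathcal B:\ \|g\|_\infty\le\tau\sqrt m\}.$$
By (F1) and (F2), for every $j$,
$$w\big(\mathcal D_m(\mathbf X_j)\big)\le C\int_0^{\sigma\sqrt m}\big(\sigma m^{5/2}/\eta\big)^{1/4}d\eta\le C\sigma m .$$

*Step 2: a union bound.* A *label* $\pi$ consists of a set $J\subset[p]$, integers $m_j\ge1$ and functions $g_j^\circ\in\mathcal N_{m_j}$ for $j\in J$, and an integer $\nu\ge1$. Define
$$t_\pi=\sum_{i\le|J|}\ell_i+(C_0+1)\sum_{j\in J}m_j+\nu .$$
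Since $\sum_{m\ge1}e^{-m}<1$, inequality (4) gives
$$\sum_\pi e^{-t_\pi}\le\sum_{k\ge0}e^{-k}\sum_{\nu\ge1}e^{-\nu}<1 .$$
Set
$$\mathbf a_\pi=\sum_{j\in J}g_j^\circ(\mathbf X_j)-\mathbf a,\qquad T^\pi=T_\nu+\sum_{j\in J}\mathcal D_{m_j}(\mathbf X_j).$$
Widths add, so $w(T^\pi)\le C\sigma t_\pi$. Apply Lemma A.1 to each label with $t=t_\pi+\log(2/\delta)$. With probability at least $1-\delta/2$, for all labels and all $\mathbf z\in\operatorname{span}(\mathbf 1,\mathbf a_\pi)+T^\pi$,
$$\langle\boldsymbol\epsilon,\mathbf z\rangle_n\le\tfrac18\|\mathbf z\|_n^2+C\tau^2\big(t_\pi+\log(e/\delta)\big).\tag{7}$$

*Step 3: choosing the label.* Given $g$, absorb the values $g_j(0)$ into $\beta$, and index the components in decreasing order of $v_j$. Let $k$ be the largest index with $u_k\ge\sqrt{\ell_k}$, or $k=0$ if there is none. Let $J$ consist of the first $k$ components. For these, take $m_j=\lceil u_j^{2/5}\rceil$ and a nearest net point $g_j^\circ$. Finally, take
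$$\nu=1+\Big\lfloor\sum_{i=1}^{p-k}u_{k+i}\sqrt{\ell_i}\Big\rfloor .$$
Then (7) applies to $\mathbf z=g(\mathbf X)-\mathbf a$.

For $j\le k$ we have $u_j\ge\sqrt{\ell_k}\ge1$ and $\ell_j\ge\ell_k$, so $\psi_j\ge(\ell_k+u_j^{2/5})/2$. Together with (4), this gives
$$\sum_{j\le k}(\ell_j+m_j)\le4\sum_{j\le k}\psi_j .$$
For $j>k$ we have $\psi_j=u_j\sqrt{\ell_j}$. Using $u_{k+i}\le\sqrt{\ell_i}$ for $i\le k$ and $u_{k+i}\le u_i$ for $i>k$, we obtain
$$\nu\le1+\sum_{i\le k}\ell_i+\sum_{i>k}\psi_i .$$
Hence $t_\pi\le C(1+\sum_j\psi_j)$, and (7) gives the claim. ∎

To prove Theorem 4.1, take $\mathbf a=f(\mathbf X)$ and substitute Proposition A.3 into
$$\|\mathbf y-h\|_n^2-\|\boldsymbol\epsilon\|_n^2=\|h-f\|_n^2-2\langle\boldsymbol\epsilon,h-f\rangle_n .\qquad∎$$

### A.3 Proof of Theorem 4.3

By Lemma 3.1 and Theorem 4.1, it suffices to prove (1). Put $U=R/\tau$ and $N=U^q\ge1$, so that the constraint is $\sum_ju_j^q\le N$. By (5), we may maximize $\sum_j\gamma_j$ and $\sum_j\alpha_j$ separately.

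*The fitting term.* If $q\le2/5$, then $\sum_j\gamma_j\le U^{2/5}$, with equality for a single entry $U$. If $q>2/5$, at most $k_*$ entries satisfy $u_j\ge1$, and Hölder's inequality gives $\sum_j\gamma_j\le k_*^{1-2/(5q)}U^{2/5}$. Dividing the budget equally among $\lfloor k_*\rfloor$ entries attains at least half of this.

*The selection term.* If $N\ge p$, then $\sum_j\alpha_j\le2p$ by (4), and $u_j\equiv1$ gives at least $p$.

Suppose $N<p$. Put $\ell=\log(ep/N)$ and $k_0=N\ell^{-q/2}$, so that $\log(ep/k_0)\le2\ell$. By (5),
$$\sum_j\alpha_j\le\int_0^{k_0}\log\frac{ep}x\,dx+(2\ell)^{1-q/2}\sum_{j>k_0}u_j^q\le5N\ell^{1-q/2}.$$
Conversely, $k_0\ge1$ because $U\ge\sqrt{\ell_1}\ge\sqrt\ell$. Take $\lfloor k_0\rfloor$ entries equal to $\sqrt\ell$. Each has $\alpha_j\ge\ell$, so $\sum_j\alpha_j\ge N\ell^{1-q/2}/2$. ∎

### A.4 Proof of Theorem 4.4

Least squares over $\mathcal H(\mathcal V)$ satisfies Assumption 4.2. Integrating the tail bound of Theorem 4.1 gives the upper bound, since $\tau^2\le\min\{\max_{\mathcal V}\Psi,\sigma^2\}$.

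For the lower bound, we use a form of Fano's method with blocks of unequal sizes.

**Lemma A.4.** *Let $P$ have finite support. For $b=1,\dots,B$, let $\{\phi_{b,\omega}:\omega\in\Omega_b\}$ be a finite family of at least two functions. Suppose that, under $P$:*

- *each function takes values $\pm1$ and has mean zero;*
- *distinct members of a family have squared $L_2(P)$ distance at least $1/2$;*
- *the families are independent.*

*Put $d_b=\log|\Omega_b|$, $D=\sum_bd_b$ and $F_\omega=\sum_b\sqrt{d_b}\,\phi_{b,\omega_b}$. Suppose that, on the support of $P$, a class contains all constants and all $\eta\tau F_\omega$ with $0<\eta\le1/32$. Then its minimax risk is at least $c\min\{\tau^2D,\sigma^2\}$, both for some fixed design and for the random design $P$.*

*Proof.* Let $D'=\min\{D,n\}$. Estimating a constant already costs $\tau^2$, so we may assume that $D'$ exceeds a large universal constant.

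Define $\operatorname{dist}(\omega,\omega')=\sum_bd_b\mathbb 1\{\omega_b\ne\omega_b'\}$, and let $x_b=e^{-d_b}\le1/2$. For fixed $\omega$ and uniformly random $\omega'$,
$$\mathbb E\,e^{-\operatorname{dist}(\omega,\omega')}=\prod_bx_b(2-x_b)\le e^{-2D/5},$$
because $x(2-x)\le x^{2/5}$ on $[0,1/2]$. By Markov's inequality, a ball of radius $D/5$ has mass at most $e^{-D/5}$. Greedy selection therefore gives at least $e^{D/5}$ points at pairwise distances above $D/5$.

Let $c_1=1/19200$ and $c_2=c_1/32$, and keep $M=\lceil e^{c_2D'}\rceil$ of these points. For two of them, $G=F_\omega-F_{\omega'}$ is a sum of independent centered terms bounded by $2\sqrt{d_b}$. Thus $\mathbb EG^2\ge D/10$ and $\mathbb EG^4\le48D^2$. The Paley–Zygmund inequality gives $P(G^2\ge D/20)\ge c_1$.

Draw $n$ rows from $P$. By Chernoff's bound, all pairs satisfy $\|G\|_n^2\ge c_1D/40$, except with probability at most $M^2e^{-c_1n/8}<1/2$. Since $\mathbb EF_\omega^2=D$, we also have $M^{-1}\sum_\omega\|F_\omega\|_n^2\le2D$ with probability at least $1/2$. Fix a design with both properties.

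Take $f_\omega=\eta\tau\sqrt{D'/D}\,F_\omega$ with $\eta=\sqrt{c_2}/2\le1/32$. These functions have squared separation at least $c\tau^2D'$. Their average Kullback–Leibler divergence from the zero function is at most $\eta^2D'\le\frac14\log M$. By Fano's inequality, every test among them errs with average probability at least $1/2$. This gives the bound $c\tau^2D'$.

For the random design, the same argument uses $\mathbb EG^2\ge D/10$ and $\mathbb EF_\omega^2=D$ directly. ∎

Fix $v\in\mathcal V$. By Lemma 3.1(ii) and symmetry, $\mathcal H(\mathcal V)$ contains every additive piecewise linear function whose components fit in the given width and, after a permutation, satisfy $V(g_j)\le\tau u_j/4$. We apply Lemma A.4 in two ways. Unused features are set to zero.

*The fitting term.* For each $j$ with $u_j\ge1$, let $m=m_j=\lfloor u_j^{2/5}\rfloor$. Let $X_j$ be uniform on $2m$ equispaced points of $[0,1]$, including the endpoints, independently across $j$. For $\omega\in\{\pm1\}^m$, let $\phi_{j,\omega}$ linearly interpolate the values $\omega_1,-\omega_1,\dots,\omega_m,-\omega_m$. It has $2m-1$ pieces, so it fits in the given width, and $V(\phi_{j,\omega})\le8m^2$.

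There is a set $\Omega_j$ of at least $\max\{2,2^{m/8}\}$ sign vectors with pairwise Hamming distances at least $m/8$. For $m\ge8$ this is the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9). For $m<8$, take two opposite vectors. Then $cm\le d_j\le m$, and
$$V\big(\eta\tau\sqrt{d_j}\,\phi_{j,\omega}\big)\le8\eta\tau m^{5/2}\le\tau u_j/4 .$$
Lemma A.4 therefore applies with $D\ge c\sum_j\gamma_j$.

*The selection term.* Put $\tilde u_j=\min\{u_j,\sqrt{\ell_j}\}$. Then $\alpha_j=\tilde u_j\sqrt{\ell_j}$ is nonincreasing, so
$$\sum_j\alpha_j\le3\ell_1+8\sum_{j\le p/4}\alpha_j .$$
Scan $j=1,\dots,\lfloor p/4\rfloor$ and form consecutive blocks. Close a block at the first $j$ where its total $\sum_i\tilde u_i$ reaches $\sqrt{\ell_j}$. This produces blocks $I_1,\dots,I_B$ ending at $j_1<\dots<j_B$, and possibly an unclosed remainder $I_{B+1}$.

Set $j_0=1$. Each $I_b$, including the remainder, has total at most $2\sqrt{\ell_{j_{b-1}}}$, and its indices are at least $j_{b-1}$. Hence $\sum_{i\in I_b}\alpha_i\le2\ell_{j_{b-1}}$, and
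$$\sum_j\alpha_j\le19\ell_1+16\sum_{b=1}^B\ell_{j_b}.\tag{8}$$

Let $N_b=\lfloor\sqrt{p/j_b}\rfloor\ge2$. Assign to block $b$ a collection of $N_b$ groups, each of $|I_b|$ features. All groups can be chosen disjoint, because
$$\sum_bN_b|I_b|\le\sum_{j\le p/4}\sqrt{p/j}\le p .$$
Let all features in a group equal one Bernoulli$(1/2)$ variable $\zeta$, with different groups independent. An element of $\Omega_b$ chooses one group and one sign, and its function is $\pm(2\zeta-1)$. Then $d_b=\log(2N_b)$ lies between $\ell_{j_b}/3$ and $\ell_{j_b}$.

Since $\sqrt{d_b}\le\sum_{i\in I_b}\tilde u_i$, we can distribute $\eta\tau\sqrt{d_b}\,\phi_{b,\omega}$ over the features of the chosen group as linear functions $a_i(2t-1)$ with $|a_i|\le\eta\tau\tilde u_i$. Each has $V=2|a_i|\le\tau u_i/4$. Lemma A.4 therefore applies with $D\ge\frac13\sum_b\ell_{j_b}$.

*Conclusion.* The vector $(\tau\sqrt{\ell_1},0,\dots,0)$ lies in $\mathcal V$. For $p\ge4$, the last construction applied to it gives the lower bound $c\min\{\tau^2\ell_1,\sigma^2\}$. For $p<4$, the intercept gives the same bound. By (5) and (8),
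$$\Psi(v)\le C\tau^2\Big(\ell_1+\sum_b\ell_{j_b}+\sum_j\gamma_j\Big).$$
Take $v$ to maximize $\Psi$. One of the three constructions then gives the claimed bound. ∎

### A.5 Proofs of Theorems 4.5 and 4.6

We first show that (3) implies, for all feasible parameters,
$$\min\{\Psi(r),\sigma^2\}\le2\operatorname{pen}(\Theta)/C_1 .\tag{9}$$
We have $\operatorname{pen}(\Theta)=\sqrt L\sum_j\lambda_jr_{(j)}^q$. By (5), $\tau^2\alpha_j\le r_{(j)}^q(\tau^2\ell_j)^{1-q/2}$. There are three cases.

- If $L=2$, the same bound holds for $\tau^2\gamma_j$, because $\gamma_j\le u_j^{1/2}$.
- If $L\ge3$ and $r_{(1)}\le\sigma n^2$, then $\tau^2\gamma_j\le r_{(j)}^q\,\tau^{8/5}\min\{\bar r,\sigma n^2\}^{2/5-q}$.
- If $L\ge3$ and $r_{(1)}>\sigma n^2$, then $\operatorname{pen}(\Theta)\ge C_1\tau^{8/5}(\sigma n^2)^{2/5}=C_1\sigma^2$.

This proves (9). For large $C_1$ and fixed $\mathbf a$, Proposition A.3 and Lemma 3.1 now give, with probability at least $1-\delta$ and for all feasible $\hat h$,
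$$\langle\boldsymbol\epsilon,\hat h-\mathbf a\rangle_n\le\tfrac18\|\hat h-\mathbf a\|_n^2+\tfrac12\operatorname{pen}(\hat\Theta)+C\tau^2\log(e/\delta).\tag{10}$$

*Proof of Theorem 4.5.* Comparing objectives gives
$$\tfrac12\|\hat h-f\|_n^2+\operatorname{pen}(\hat\Theta)\le\tfrac12\|h-f\|_n^2+\operatorname{pen}(\Theta)+\langle\boldsymbol\epsilon,\hat h-h\rangle_n .\tag{11}$$
Apply (10) with $\mathbf a=h(\mathbf X)$, use $\|\hat h-h\|_n^2\le2\|\hat h-f\|_n^2+2\|h-f\|_n^2$, and multiply by four. ∎

*Proof of Theorem 4.6.* Let $\mathbf e=\mathbf y-\hat h$. Optimality of the intercept gives $\langle\mathbf e,\mathbf 1\rangle_n=0$.

For a nonzero sub-network, put $\bar h_j=\hat h_j-\hat h_j(0)$. Replacing $\hat\Theta_j$ by $\sqrt t\,\hat\Theta_j$ multiplies $\hat h_j$ by $t$. After adjusting the intercept, the objective is, up to a constant,
$$\tfrac12\|\mathbf e-(t-1)\bar h_j\|_n^2+\lambda\sqrt t\,\|\hat\Theta_j\|_2 .$$
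The first- and second-order conditions at $t=1$ are
$$\langle\mathbf e,\hat h_j\rangle_n=\tfrac\lambda2\|\hat\Theta_j\|_2,\qquad\|\bar h_j\|_n^2\ge\tfrac\lambda4\|\hat\Theta_j\|_2 .$$
Since $\|\bar h_j\|_n\le r_j=\|\hat\Theta_j\|_2^2/2$, the second condition gives $\|\hat\Theta_j\|_2\ge\lambda^{1/3}$.

For $j\in S$, give an idle neuron the input parameters $t(w,b)$ and the output weight $\pm t$, where $w^2+b^2=1$ and $t>0$. The objective changes by
$$t^2\Big(\mp\langle\mathbf e,(w\mathbf X_j+b)_+\rangle_n+\lambda/\|\hat\Theta_j\|_2\Big)+O(t^4).$$
Local minimality therefore gives $|\langle\mathbf e,(w\mathbf X_j+b)_+\rangle_n|\le\lambda/\|\hat\Theta_j\|_2$. Applying (6) to the interpolant of $g_j$ on the sample yields $\langle\mathbf e,g_j\rangle_n\le4\lambda V(g_j)/\|\hat\Theta_j\|_2$. Thus
$$\langle\mathbf e,g-\hat h\rangle_n\le4\lambda\sum_{j\in S}\frac{V(g_j)}{\|\hat\Theta_j\|_2}-\tfrac12\operatorname{pen}(\hat\Theta).$$
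The left side equals
$$\tfrac12\big(\|\hat h-f\|_n^2+\|\hat h-g\|_n^2-\|g-f\|_n^2\big)-\langle\boldsymbol\epsilon,\hat h-g\rangle_n .$$
Applying (10) with $\mathbf a=g(\mathbf X)$ completes the proof. ∎

### A.6 Proof of Theorem 4.8

A group of gain $r_j$ pays the penalty $\Lambda(r_j/\bar r)^{1/L}$. By Lemma 3.1, some feasible network equals $f$ on the sample and has penalty at most $s\Lambda$.

Let $\hat S=\operatorname{supp}(\hat h)$ and $\hat s=|\hat S|$. Then $\Psi(\hat r)\le\hat s(\tau^2\ell_1+\tau^{8/5}\bar r^{2/5})$. For large $C_2$, inequality (11) and Proposition A.3 give
$$\tfrac38\|\hat h-f\|_n^2+\operatorname{pen}(\hat\Theta)\le\Big(s+\frac{\hat s}{10s}+\frac1{10}\Big)\Lambda .\tag{12}$$
On the same event, $\|\boldsymbol\epsilon\|_n^2\le n\Lambda$. The residual therefore satisfies $\|\mathbf e\|_n^2\le\|\boldsymbol\epsilon\|_n^2+2s\Lambda\le3ns\Lambda$.

Take $j\in\hat S$ and put $x=\hat r_j/\bar r\in(0,1]$. Delete this sub-network and add $\hat h_j(0)$ to the intercept. Each prediction changes by at most $\hat r_j$, so optimality gives
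$$\Lambda x^{1/L}\le x\big(\bar r\|\mathbf e\|_n+\bar r^2\big).$$
Since $\Lambda\ge\tau^2$, it follows that $x^{1-1/L}\ge1/Q$, where $Q=(2ns(1+\bar r/\sigma))^2$. Hence
$$x^{1/L}\ge Q^{-1/(L-1)}\ge1-\frac{\log Q}{L-1}\ge1-\frac1{10s}.$$
Substituting into (12) gives
$$\tfrac38\|\hat h-f\|_n^2+\hat s\Big(1-\frac1{5s}\Big)\Lambda\le(s+0.1)\Lambda .$$
This excludes $\hat s\ge s+1$. Let $m=|S\setminus\hat S|\ge s-\hat s$. Assumption 4.7 and $\Delta\ge4\Lambda$ now give $1.5m\le m+0.3$. Thus $m=0$ and $\hat S=S$. ∎

### A.7 Proof of Theorem 5.1

Since $q\le1$, every feasible SNAM has $\sum_jV(h_j)\le R$. Write $g=h-f=\beta+\sum_jg_j$, with $g_j(0)=0$ and $\sum_jV(g_j)\le2R$.

If $|\beta|>4R$, then $|\beta|/2\le|g|\le3|\beta|/2$ everywhere, so $\|g\|_{L_2(P)}^2\le9\|g\|_n^2$.

The functions with $|\beta|\le4R$ are bounded by $6R$. By Lemma A.2, their Gaussian complexity, and hence their Rademacher complexity, is at most $CR\sqrt{\ell_1/n}$ on every design. Apply (F3) to this class, and apply Theorem 4.3 conditionally on $\mathbf X$, each with $\delta/2$. This gives the first claim.

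Under pairwise independence,
$$\sum_j\operatorname{Var}\big(g_j(X_j)\big)=\operatorname{Var}\big(g(X)\big)\le\|g\|_{L_2(P)}^2,$$
which gives the second. ∎
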